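# On the Hardness of Characterizing Weak Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the number of examples needed for distribution-free weak learning has a combinatorial characterization. The problem was posed by Goldman, Kearns and Schapire, and our answer is negative. We first construct two classes over $\{0,1\}^n$ that contain the same configurations on up to $2^{\Omega(n)}$ points. One is weakly learnable from $O(1)$ examples, while the other needs a number proportional to its Vapnik-Chervonenkis dimension. Our main theorem concerns characterizations that inspect the whole class. Given the complete table of a class, it is NP-hard under quasi-polynomial reductions to decide whether $O(1)$ examples suffice for advantage $1/n$, or $n^{\Omega(1)}$ examples do not suffice even for an exponentially small advantage. Under standard assumptions, therefore, no quantity computable in quasi-polynomial time approximates weak sample complexity, and no family of efficiently checkable obstructions accounts for it. For classes given by circuits, the problem is NEXP-complete under randomized reductions. Finally, if the advantage is required only in expectation, the problem for circuits is PSPACE-complete.

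## 1 Introduction

We study how many examples a learner must see before it can predict slightly better than a coin, whatever the target distribution. For strong learning the corresponding question has a complete answer: a class needs many examples exactly when it shatters a large set [9]. Goldman, Kearns and Schapire [18] showed that this answer fails for weak learning. Symmetric functions and parity functions both have Vapnik-Chervonenkis (VC) dimension about $n$. With randomized hypotheses, the first class is weakly learnable from $O(1)$ examples and the second needs $\Omega(n)$. Their principal open problem was to find the combinatorial quantity that replaces the VC dimension.

Such a quantity could take several forms. It could ask whether the class contains some small configuration, as the VC dimension does. It could ask for an obstruction that is very large but easy to check, as the dimension for multiclass learning does [10]. Or it could be any number that can be calculated from the class with reasonable effort, such as the value of a linear program. We rule out all three forms, the first unconditionally and the others under standard complexity assumptions.

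Our first result is a pair of classes of VC dimension $\Theta(d)$ that contain the same configurations on fewer than $2^{\lfloor n/6\rfloor}$ points. Their weak sample complexities are $O(1)$ and $\Omega(d)$, which is the largest gap possible.

Our main result is that weak sample complexity cannot be approximated even from the complete table of the class. In quasi-polynomial time we turn a Boolean formula into a class over $\{0,1\}^n$. If the formula is satisfiable, $O(\log(1/\delta))$ examples give advantage $1/n$ with confidence $1-\delta$, for every fixed $\delta$. If it is not, no learner with $n^\beta$ examples can guarantee advantage $2^{-n^\beta}$ with confidence $2/3$. Here $\beta>0$ is a constant. A complete family of checkable obstructions to weak learning would therefore give quasi-polynomial proofs of unsatisfiability. For classes given by circuits the problem is NEXP-complete, whereas the VC dimension can be computed within the polynomial hierarchy.

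The hardness comes from the confidence requirement. The advantage of a hypothesis is linear in the labeled distribution, so a confident learner must choose one linear functional that is positive on most of the possibilities left open by its sample. This is not a convex problem. The difficulty lies in embedding such a problem in a *distribution-free* task. In the satisfiable case the learner must succeed on every distribution, including those that avoid the intended points or concentrate on forgeries. We handle this by making the points shares of a secret. One positive example lets the learner test other points for authenticity and exchange a short message with each, while $n^\beta$ examples reveal nothing beyond these messages.

One might hope for a simple answer after dropping the confidence requirement. Our first result still applies in that setting, and our last result shows that the problem for circuits is then PSPACE-complete.

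## 2 Definitions

A *concept* is a function $c:\{0,1\}^n\to\{-1,+1\}$. We identify a randomized hypothesis with its mean $h:\{0,1\}^n\to[-1,1]$. Its *advantage* for target $c$ and distribution $D$ is
$$\mathrm{adv}(h)=\mathrm E_{x\sim D}[h(x)c(x)],$$
so its accuracy is $\frac12+\frac12\mathrm{adv}(h)$.

The *weak sample complexity* $w(C,\gamma,\delta)$ is the least $m$ for which some randomized learner does the following. For every $c\in C$ and every $D$, given $m$ independent labeled examples, it outputs a hypothesis of advantage at least $\gamma$ with probability at least $1-\delta$. The learner knows $C$, and its running time is not restricted. Throughout, $n$ is sufficiently large.

A *configuration* on $s$ points is a subset of $\{-1,+1\}^s$. It *occurs* in $C$ if there are $s$ distinct points on which $C$ realizes each of its members. A class of at most $2^n$ concepts may be given by its $2^n\times2^n$ *table*, with repeated rows allowed, or by a *circuit* computing that table. *Quasi-polynomial* means $2^{(\log s)^{O(1)}}$ on inputs of size $s$.

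All of our learners begin with the same *balancing step*. They draw
$$m_\delta=\lceil 50\ln(8/\delta)\rceil$$
examples, and if one label makes up at least 70% of them, they output that constant. By Hoeffding's inequality, the observed frequency is within $1/10$ of the truth except with probability $\delta/4$. When it is, any constant output has advantage at least $1/5$, and a constant is output if either label has mass below $1/5$.

In analyzing the rest of a learner we may thus assume that both labels have mass at least $1/5$ and that the sample has a positive example. The first positive example then lies in a given set $Y$ with probability at most $5D(Y)$. Also, the sample misses a given set of mass at least $1/10$ with probability at most $\delta/4$.

## 3 Previous Work

Goldman et al. [18] gave a sufficient condition for large weak sample complexity and left the characterization open. They also introduced *localization*, in which a hypothesis predicts on a small region and tosses a coin elsewhere. Our learners are of this kind. Helmbold and Warmuth [21] showed that slightly fewer than $2d$ examples suffice for weak prediction in VC dimension $d$. Blanc et al. [7] compared weak and strong sample complexity over smooth distributions. Feldman and Ghazi [14] used distributions concentrated on sparse concepts to separate statistical query models, and Section 4 uses distributions of this type.

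The VC and Littlestone dimensions can be computed from a table in quasi-polynomial time; see Manurangsi and Rubinstein [24]. For circuits they are $\Sigma_3^p$-complete and PSPACE-complete, respectively [26, 27]. Computing the threshold dimension of a table is NP-complete [23]. Various kinds of dimension have been ruled out for other learning models [5, 11, 20, 22]. We know of no earlier result of either type for weak sample complexity.

Several of our tools are borrowed.

- Section 6 is in the spirit of hardness proofs for red-blue set cover [12] and for agnostic learning of halfspaces [15, 19].
- The masks of Section 7 are the bilinear sharing of Blom [8], with the pairwise checks of Ben-Or, Goldwasser and Wigderson [6].
- Equation (2) is a conditional disclosure of secrets [17].
- Section 10 uses the arithmetization of Shamir and Shen [28, 29] and the random curves of Beaver and Feigenbaum [4].

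## 4 Small Configurations Do Not Determine Weak Sample Complexity

We begin with the unconditional result.

**Theorem 1** *Let $1\le d\le 2^{n/24}$. There are classes $C_0\subseteq C_1$ over $\{0,1\}^n$, of the same VC dimension $\Theta(d)$, with the following properties.*

1. *The same configurations on fewer than $2^{\lfloor n/6\rfloor}$ points occur in $C_0$ and in $C_1$.*
2. *For every $\delta$, $w(C_0,\gamma,\delta)\le m_\delta$ with $\gamma=\Omega(\delta^2/d^2)$.*
3. *There is a random choice of $c\in C_1$ and $D$ for which every learner using $d$ examples has $\mathrm E[\mathrm{adv}^2]\le 2^{-\Omega(n)}$.*

**Proof:** Let $B=2^{\lfloor n/6\rfloor}$, $q=B^4$, $k=d+2$, $r=2k+8$ and $\Delta=2r$. Regard $X_0=[B]^2$ and $X_1=[B]\times\mathbb Z_q$ as disjoint subsets of the domain, and identify concepts with their positive sets. A concept of $C_0$ is a row of $X_0$ together with at most $\Delta$ extra points of $X_0$. To form $C_1$, add the graphs of $q^{k+3}$ independent random functions $[B]\to\mathbb Z_q$.

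With high probability these functions have two properties, and we fix a choice that has both.

(i) At any $k$ distinct arguments, the values of a random member are within $1/q$ of uniform in total variation. By Chernoff bounds, this fails with probability at most $2(Bq)^ke^{-q/3}$.

(ii) For every $b\le B$, any $b$ of the graphs cover more than $bB-rb$ points. To see this, expose their $bB$ points one at a time. Each repeats an earlier point with probability at most $B/q$. So $rb$ repeats occur with probability at most
$$\binom{bB}{rb}(B/q)^{rb}\le (B^2/q)^{rb}=q^{-(k+4)b}.$$
A union bound leaves a failure probability of at most $\sum_{b\ge1}q^{-b}$.

A point lying in $s\ge2$ graphs accounts for at least $s/2$ repeats. Hence, among any $b\le B$ graphs, one shares fewer than $\Delta$ points with the others. Placing it last and continuing, we can order the graphs so that each shares fewer than $\Delta$ points with the union of its predecessors.

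For part 1, let $|S|<B$. Fewer than $B$ graphs have $\Delta$ or more points in $S$, since $B$ such graphs, in the above order, would each contribute a new point of $S$. Order these graphs, and call the new points of $S$ contributed by each a *cell*. The nonempty intersections of $S$ with rows of $X_0$ are also cells, and every remaining point of $S$ is a cell by itself.

The cells partition $S$. On $S$, each concept of $C_1$ is a cell or the empty set, together with at most $\Delta$ points. Map the cells injectively into distinct rows of $X_0$, leaving a row unused. Then $C_0$ realizes on the image every pattern that $C_1$ realizes on $S$.

The class $C_0$ shatters $\Delta$ points and has at most $(s+1)\sum_{i\le\Delta}\binom si$ patterns on $s$ points. Its VC dimension is therefore $\Theta(d)$, and by part 1 that of $C_1$ is the same.

For part 2, let $\tau=\delta/(10(\Delta+1))$. After the balancing step, take the first positive example $x$. Output $1$ at $x$, $\tau/2$ on the rest of its row, and $0$ elsewhere. If $D(x)\ge\tau$, the advantage is at least $\tau/2$. If $x$ lies in the target row and that row has mass at least $\tau$, the advantage is at least $\tau^2/2$. The other positive points have total mass at most $(\Delta+1)\tau$, so $x$ is among them with probability at most $\delta/2$.

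For part 3, choose one of the functions $f$ at random. Let $D$ be uniform on the points $(u,f(u))$ and $(u,f(u)+1)$. For two further examples $(z,y)$ and $(z',y')$, we have $\mathrm E[\mathrm{adv}^2]=\mathrm E[h(z)h(z')yy']$. By (i), the law of all $k$ examples is within $k^2/B+1/q$ of one in which the labels are independent fair coins, independent of the points. So the expectation is at most $2(k^2/B+1/q)$. ■

## 5 Weak Sample Complexity Is Hard to Approximate

Theorem 1 leaves room for a characterization that looks at the whole class. Given a constant $\beta>0$, call a class over $\{0,1\}^n$

- *easy* if $w(C,1/n,\delta)\le m_\delta$ for all $n^{-\beta}\le\delta\le1/2$;
- *hard* if $w(C,2^{-n^\beta},1/3)>n^\beta$.

**Theorem 2** *For some constant $\beta>0$, distinguishing easy classes from hard classes is*

1. *NP-hard under deterministic quasi-polynomial reductions, when the class is given by its table;*
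2. *NEXP-complete under randomized polynomial-time reductions, when the class is given by a circuit.*

The reduction sends satisfiable formulas to easy classes and unsatisfiable formulas to hard classes. This gives the following.

**Corollary 3** *Let $\Pi$ be any property of tables that holds for every hard class and for no easy class. If $\Pi$ is decidable in quasi-polynomial time, then so is every language in NP. If $\Pi$ has certificates verifiable in time quasi-polynomial in the size of the table, then coNP is contained in nondeterministic quasi-polynomial time.*

We prove Theorem 2 in Sections 6 through 9. From now on $N$ is a large integer, $\epsilon=N^{-3}$, and "polynomial" means polynomial in $N$.

A *test* is a string $e$ that specifies an identifier, two questions $q_1(e),q_2(e)$, and a nonempty relation $R_e\subseteq\Sigma^2$. A *game* is a nonempty set $\mathcal E$ of tests. Its *value* is the maximum, over functions $\pi_1,\pi_2$ from questions to $\Sigma$, of the fraction of $e\in\mathcal E$ with $(\pi_1(q_1(e)),\pi_2(q_2(e)))\in R_e$.

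We use the following standard consequence of the PCP theorem [2], its version for NEXP ([3] and [1, Chapter 11]), and $O(\log N)$-fold parallel repetition [25].

**Lemma 4** *From a formula of size at most $2^N$ one can list, in time $2^{N^{O(1)}}$, a game with polynomial test length and polynomial $|\Sigma|$. Its value is $1$ if the formula is satisfiable and at most $N^{-22}$ otherwise. For a language in NEXP and an input of length $N$, there is a game with the same guarantees in which membership in $\mathcal E$ is decidable in polynomial time from the input.*

## 6 From Games to Cards

We first turn a game into a problem about the sign of a sum. Set
$$T=32/\epsilon^2,\qquad J=2T/\epsilon,\qquad U=|\Sigma|^2J,\qquad M=\lceil 8|\Sigma|\epsilon^{-1}\ln 2J\rceil,$$
$$B_0=((U+1)/\epsilon)^2,\qquad B=2UB_0/\epsilon,\qquad I=U+2TM|\Sigma|^2B.$$
Let $L$ be the least power of two that is at least $I^2/\epsilon$. All these numbers are polynomial.

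A *name* is a tuple $(e,b_1,b_2,j)$, where $e$ is a test, $b_1,b_2\in\Sigma$ and $j\in[J]$. It is a *target name* of $e$ if $(b_1,b_2)\in R_e$. Each test has between $1$ and $U$ target names.

A *decoy group* consists of a side $p\in\{1,2\}$, tests $e_1,\dots,e_M$ with a common $p$th question, and a function $\iota:\Sigma\to[J]$. Its names are
$$(e_t,b_1,b_2,\iota(b_p)),\qquad t\le M,\quad b_1,b_2\in\Sigma.$$

A *card* $a$ has $L$ slots. Each slot is blank or holds a name $\nu$ with an orientation $\sigma\in\{-1,+1\}$. For a label $y$, the *message* $a[i,y]$ is $\bot$ if slot $i$ is blank and $(\nu,\sigma y)$ otherwise. Reversing every orientation gives a card $\bar a$, with $\bar a[i,y]=a[i,-y]$.

A card is *well formed* if there are a test $e_0$ and $2T$ decoy groups such that

- every target name of $e_0$ appears with orientation $+1$, and
- every name appearing with orientation $-1$ belongs to one of the groups.

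This condition does not refer to $\mathcal E$. A well-formed card is *legal* if all its names mention tests in $\mathcal E$.

**Lemma 5** *Suppose the game has value $1$. There is a random set $\alpha$ of messages such that, for each legal card $a$, with probability at least $1-\epsilon$ the set $\alpha$ contains some $a[i,-1]$ and no $a[i,+1]$.*

**Proof:** Take perfect strategies $\pi_1,\pi_2$ and a uniform $j^*\in[J]$. Call the names $(e,\pi_1(q_1(e)),\pi_2(q_2(e)),j^*)$ with $e\in\mathcal E$ *honest*. Let $\alpha$ consist of the messages $(\nu,-1)$ with $\nu$ honest.

On a legal card $e_0\in\mathcal E$, so its honest name is a target name and appears with orientation $+1$. That slot has $a[i,-1]\in\alpha$. If some $a[i,+1]$ lies in $\alpha$, then an honest name belongs to a decoy group. For a group on side $p$ with question $q$, this requires $j^*=\iota(\pi_p(q))$. The total probability is at most $2T/J=\epsilon$. ■

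A *random group* on side $p$ is drawn as follows. Let $q$ be the $p$th question of a uniform test in $\mathcal E$. Draw $e_1,\dots,e_M$ independently and uniformly from the tests in $\mathcal E$ with that $p$th question, and draw $\iota$ uniformly.

**Lemma 6** *Suppose the game has value at most $N^{-22}$. Let $A$ be a set of names containing a target name of at least an $\epsilon$ fraction of $\mathcal E$. Draw $T$ independent random groups on each side. With probability at least $1-\epsilon$, one of them has a name in $A$.*

**Proof:** Let $\Lambda_p(q)$ be the set of answers $b$ such that at least a fraction $\epsilon/(8|\Sigma|)$ of the tests with $p$th question $q$ have a name in $A$ with $b_p=b$. For each $p$, at most an $\epsilon/8$ fraction of the tests $e$ have a name in $A$ with $b_p\notin\Lambda_p(q_p(e))$.

Suppose that on both sides $|\Lambda_p(q_p(e))|>J$ for at most an $\epsilon/8$ fraction of the tests. Then at least an $\epsilon/2$ fraction have an accepted pair of answers in two lists of size at most $J$. Answering at random from the lists achieves value at least $\epsilon/(2J^2)=\epsilon^7/8192>N^{-22}$, a contradiction.

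So on some side $p$, the question of a random group has a list longer than $J$ with probability above $\epsilon/8$. Fix $J$ answers from this list. By the choice of $M$, with probability at least $1/2$ every one of them is the $p$th answer of a name in $A$ mentioning some $e_t$. Given the tests, these $J$ names belong to the group independently, each with probability $1/J$. At least one belongs with probability at least $1/2$.

Thus a group on side $p$ meets $A$ with probability at least $\epsilon/32$. Finally, $(1-\epsilon/32)^T\le\epsilon$. ■

Define a distribution $\mu$ on legal cards as follows. Draw a uniform $e_0\in\mathcal E$ and $T$ random groups on each side. Make one entry with orientation $+1$ for each target name of $e_0$. Make $B$ entries with independent uniform orientations for each name of each group. Place these entries, at most $I$ in all, in distinct uniformly random slots. Each slot is blank with probability at least $1-\epsilon$.

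A real function on cards is *additive* if it is a sum of functions each depending on one slot.

**Lemma 7** *Suppose the game has value at most $N^{-22}$. For every additive $\Phi$,*
$$\Big|\Pr_{a\sim\mu}[\Phi(a)>0]-\Pr_{a\sim\mu}[\Phi(\bar a)>0]\Big|\le6\epsilon.$$

**Proof:** Write the contribution of $(\nu,\sigma)$ in slot $i$ as $\omega_0(i,\nu)+\sigma\omega(i,\nu)$, and call $|\omega(i,\nu)|$ the *weight* of that entry. The *layout* consists of all the random choices except the decoy orientations. Let $W$ be the largest weight of a target entry. Call the layout *good* if $W=0$ or if at least $B_0$ decoy entries have weight at least $W$.

Given the layout,
$$\Phi(a)=c+t+X,\qquad \Phi(\bar a)=c-t-X,$$
where $c$ and $t$ are fixed, $|t|\le UW$, and $X$ is the randomly signed sum over the decoy entries. Since $X$ is symmetric, the two probabilities differ by at most $\Pr[|c+X|\le|t|]$. They are equal if $W=0$.

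Erdős's form of the Littlewood-Offord lemma [13] states that a randomly signed sum of $B_0$ numbers of magnitude at least $W>0$ lies in a given open interval of length $2W$ with probability at most $B_0^{-1/2}$. So for a good layout the difference is at most $(U+1)B_0^{-1/2}=\epsilon$.

It remains to show that the layout is good with probability at least $1-5\epsilon$. At a cost of $I^2/L\le\epsilon$, we may place the entries independently. For a finitely supported variable $Y$, its *upper $p$-quantile* is the largest $\theta$ with $\Pr[Y\ge\theta]\ge p$. It satisfies $\Pr[Y>\theta]<p$.

Let $\omega^*(\nu)$ be the upper $(\epsilon/U)$-quantile of $|\omega(i,\nu)|$ for a uniform slot $i$. Let $\theta$ be the upper $\epsilon$-quantile of the maximum of $\omega^*$ over the target names of a uniform test. Then $W\le\theta$ except with probability $2\epsilon$.

The set $A=\{\nu:\omega^*(\nu)\ge\theta\}$ satisfies the hypothesis of Lemma 6. So except with probability $\epsilon$, some decoy name lies in $A$. Each of its $B$ entries independently has weight at least $\theta$ with probability at least $\epsilon/U$. The expected number of such entries is at least $2B_0$. By Chebyshev's inequality there are at least $B_0$ of them, except with probability $2/B_0\le\epsilon$. ■

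## 7 From Cards to a Concept Class

We now build a class in which each genuine point hides a label and a card. Two such points together reveal one slot of each other's card.

A *record* $s\in\{0,1\}^\lambda$ consists of a label bit, a table of $2L$ strings $a[i,y]$, and auxiliary bits. Being well formed is an NP property of a card. By introducing bits for the witness and for each gate of the verifier, we obtain a polynomial $\lambda$ and a polynomial-size list $Q$ of quadratic polynomials over $\mathrm{GF}(2)$. The auxiliary bits can be set to make $Q(s)=0$ exactly when the table is that of a well-formed card. The list $Q$ does not involve the label.

Let $\ell=4N$, $k=N+3$ and $\mathbb F=\mathrm{GF}(2^{\ell+\lambda})$. Using a fixed basis and padding with zeros, we regard bit strings as elements of $\mathbb F$. This applies in particular to messages and slot numbers. Put $\chi(u)=(1,u,\dots,u^{k-1})$.

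Let $g,\theta:\mathbb F\to\mathbb F^t$, where $\theta$ maps any $k$ distinct elements to linearly independent vectors. To *mask $g$ along $\theta$* with a matrix $Z\in\mathbb F^{k\times t}$, give each $u\in\mathbb F$ the *share* $\xi_u$ consisting of
$$\mathrm{row}_u=g(u)+Z^{\mathsf T}\chi(u),\qquad \mathrm{col}_u=Z\theta(u).$$
From two shares one can compute their *pairing*,
$$\mathrm{row}_u\cdot\theta(v)-\chi(u)\cdot\mathrm{col}_v=g(u)\cdot\theta(v).\tag{1}$$

**Lemma 8** *Let $Z$ be uniformly random.*

*(a) The shares of at most $k$ distinct elements are uniformly distributed over the tuples satisfying (1) for all ordered pairs of these elements, including $u=v$.*

*(b) Condition on the shares of at most $k-3$ elements. For any real functions $F_v$ indexed by the other elements,*
$$\mathrm{Var}\Big[\sum_vF_v(\xi_v)\Big]\le2\sum_v\mathrm{Var}[F_v(\xi_v)].$$

**Proof:** Given at most $k$ distinct elements $u_i$, change bases so that $\chi(u_i)$ and $\theta(u_i)$ are the $i$th unit vectors. The matrix $Z$ remains uniform. Up to a fixed shift, the share of $u_i$ is then the $i$th row and $i$th column of $Z$. The only constraints are that rows and columns agree where they cross. These are the equations (1), which proves (a).

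For (b), after conditioning, $Z$ is uniform on a coset of a subspace $\mathcal W$. The function $F_v(\xi_v)$ is invariant under translation by
$$\mathcal W_v=\{Z\in\mathcal W: Z\theta(v)=0,\ Z^{\mathsf T}\chi(v)=0\}.$$
For distinct $v,v',v''$ we have $\mathcal W_v+\mathcal W_{v'}+\mathcal W_{v''}=\mathcal W$. Indeed, in bases as above, $\mathcal W$ is spanned by matrices with a single nonzero entry. Each such entry avoids both the row and the column of at least one of the three elements.

So each nontrivial additive character of $\mathcal W$ appears in the Fourier expansions of at most two of the functions. Parseval's identity gives the bound. ■

An *index* is an element $u=(r,\hat s)\in\mathbb F$, with *nonce* $r\in\{0,1\}^\ell$ and $\hat s\in\{0,1\}^\lambda$. Let $K=4L(\ell+\lambda)$. Let $\phi(u)$ be the $0/1$ vector listing the constant $1$, the bits of $u^j$ for $j<K$, and the bits of $r^j$ for $j<k$. Let $\psi(u)=\phi(u)\otimes\phi(u)$, and let $t_0$ be its length.

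The vector $(1,u,\dots,u^{K-1})$ is an $\mathbb F$-linear image of $\phi(u)$. So $\phi$ and $\psi$ each map any $K$ distinct indices to linearly independent vectors.

Given binary matrices $H_1,\dots,H_{\log_2L}$, let $H(u,v)$ be the slot whose $b$th bit is $\phi(u)^{\mathsf T}H_b\phi(v)$. Call $H$ *dispersing* if it takes all $L$ values on every product of two $K$-element sets.

**Lemma 9** *For uniformly random matrices, $H$ is dispersing except with probability $2^{-N}$.*

**Proof:** By linear independence, the $K^2$ values on a given product are independent and uniform. The failure probability is at most $L\,2^{2K(\ell+\lambda)}e^{-K^2/L}\le2^{-N}$. ■

Fix a dispersing $H$. The class $C$ has one concept for every *secret*, which consists of the following choices, in this order.

*The pad.* Choose a polynomial $f$ over $\mathbb F$ of degree below $k$. The record of $u=(r,\hat s)$ is $s(u)=\hat s\oplus f(r)$, using the first $\lambda$ bits of $f(r)$. Write $y_u$ and $a_u$ for its label and table. Every bit of $s(u)$ is linear in $\phi(u)$.

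*The noise.* For each slot $i$, choose a polynomial $\rho_i(u,v)$ of degree below $k$ in each variable. Put
$$G_i(u,v)=(u-v)\,a_u[i,y_v]+\rho_i(u,v)\,\big(H(u,v)-i\big).\tag{2}$$
Each of the four factors has degree at most one in $\phi(u)$ and at most one in $\phi(v)$. Expanding formally gives $G_i(u,v)=g_i(u)\cdot\psi(v)$, where $g_i(u)$ is linear in $\psi(u)$.

*Level 1.* Mask each $g_i$ along $\psi$, with a separate matrix for each $i$. Let $p(u)\in\mathbb F^{t_1}$ be the concatenation of $Q(s(u))$ and the $L$ shares of $u$. It is linear in $\psi(u)$.

*Level 2.* Write $p_j(v)=c_j\cdot\psi(v)$, and mask $g(u)=\sum_ju^{k-1+j}c_j$ along $\psi$. The resulting pairing is
$$\langle u,v\rangle_2=\sum_{j=1}^{t_1}u^{k-1+j}p_j(v).\tag{3}$$
Let $p'(u)\in\mathbb F^{t_0}$ be the row of this share. Its entries are polynomials in $u$ of degree below $k+t_1$.

*Level 3.* The vector $p'(v)$ is linear in $\theta(v)=(1,v,\dots,v^{k+t_1-1})$. Repeat the previous step with $p'$ and $\theta$ in place of $p$ and $\psi$. The pairing is
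$$\langle u,v\rangle_3=\sum_{j=1}^{t_0}u^{k-1+j}p'_j(v).\tag{4}$$

The *genuine point* $x_u$ lists $u$, $p(u)$, and the shares of $u$ at levels 2 and 3. A string is *positive* if it is a genuine point $x_u$ such that $Q(s(u))=0$, $a_u$ is legal, and $y_u=+1$. Every other string is negative.

Points and secrets have polynomial length. The label of a point can be computed from the secret in polynomial time, given a membership test for $\mathcal E$.

Let $x$ and $z$ be strings with indices $u\ne v$. The *message from $x$ to $z$* is the pairing of their level 1 shares numbered $H(u,v)$, divided by $u-v$. By (2), the message from $x_u$ to $x_v$ is
$$a_u[H(u,v),y_v].$$

Two strings are *compatible* if their entries satisfy (3) and (4) in both orders. Neither messages nor compatibility require knowledge of the secret. Any two genuine points are compatible.

**Lemma 10** *A string that is not genuine is compatible with fewer than $\Delta=k+t_0+t_1$ genuine points.*

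**Proof:** Let $z$ have index $v$, and suppose $z$ is compatible with $x_u$. Subtract the equations satisfied by $x_v$ from those satisfied by $z$.

If $z$ differs from $x_v$ in $p$ or in the level 2 column, then (3) makes $u$ a root of a fixed nonzero polynomial. Its coefficients are these differences: the column supplies the degrees below $k$, and $p$ supplies the rest. If $z$ differs in $p'$ or in the level 3 column, (4) does the same. If $z$ differs in the level 3 row by a vector $e\ne0$, then (4) in the other order gives $e\cdot\theta(u)=0$. In each case the degree is below $\Delta$. ■

## 8 Satisfiable Games Give Easy Classes

**Lemma 11** *If the game has value $1$, then there is an inverse polynomial $\tau$ such that $w(C,\tau,\delta)\le m_\delta$ for all $\delta\ge1/N$.*

**Proof:** Call a string *foreign* if it is neither $\bot$ nor a message whose name mentions a test in $\mathcal E$. After the balancing step, the learner takes the first positive example $x_u$ and draws $\alpha$ from Lemma 5. Say that $x_u$ *rejects* $z$ if one of the following holds.

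1. The two are incompatible.
2. The field of $z$ reserved for $Q$ is nonzero.
3. The message from $z$ to $x_u$ is foreign.
4. The message from $x_u$ to $z$ lies in $\alpha$.

The hypothesis gives each sample point its label, gives $-1$ to every other rejected point, and gives $0$ elsewhere.

The card $a_u$ is legal, so the conclusion of Lemma 5 holds for it except with probability $\epsilon$. Assume that it does. Then no positive point is rejected. The hypothesis never errs, and its advantage is the mass of the set on which it is nonzero.

Set
$$\eta=\frac1{80KL},\qquad\tau=\min\Big\{\eta,\ \frac{\epsilon}{5(KL+2\Delta)}\Big\}.$$
Call a point *heavy* if its mass is at least $\tau$, and *light* otherwise. We are done if the sample contains a heavy point. So, at a cost of $\delta/4$, we may assume that the heavy negative points have mass below $1/10$. The light negative points then have mass at least $1/10$.

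Each negative point is of at least one of $L+3$ kinds:

- not genuine;
- genuine with $Q\ne0$;
- a genuine $x_v$ with $y_v=-1$;
- for one of the $L$ slots $i$, a genuine $x_v$ with $a_v[i,+1]$ foreign.

The light negative points of some one kind form a set $Y$ with $D(Y)\ge1/(40L)=2K\eta$. We claim that $x_u$ rejects mass at least $\eta$ unless $u$ lies in a fixed set of at most $KL+2\Delta$ exceptional indices.

For the first kind, Lemma 10 and averaging show that at most $2\Delta$ genuine points are compatible with more than half the mass of $Y$. Points of the second kind are always rejected.

For the remaining kinds, fix a slot $i$. Fewer than $K$ indices $u$ satisfy
$$D(\{x_v\in Y:H(u,v)=i\})<\eta.$$
Otherwise we could delete $K$ of these sets from $Y$ and be left with mass above $K\eta$, hence with more than $K$ points. This would give a $K\times K$ product on which $H$ omits $i$. The same bound holds with $H(v,u)$ in place of $H(u,v)$.

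For the third kind, declare exceptional the indices that are bad for any slot. For any other $u$, take a slot $i$ with $a_u[i,-1]\in\alpha$. Rule 4 rejects every $x_v\in Y$ with $H(u,v)=i$. For a kind with foreign slot $i$, rule 3 rejects every $x_v\in Y$ with $H(v,u)=i$. In both cases $u\ne v$, because $x_u$ is positive and $x_v$ is negative. This proves the claim.

The first positive example is light and exceptional with probability at most $5\tau(KL+2\Delta)\le\epsilon$. The total failure probability is at most $\delta/2+2\epsilon\le\delta$. ■

## 9 Games of Small Value Give Hard Classes

**Lemma 12** *Suppose the game has value at most $N^{-22}$. There is a random choice of $c\in C$ and $D$ for which every learner using $N$ examples has $\Pr[\mathrm{adv}\ge2^{-N}]\le\frac12+o(1)$.*

**Proof:** Choose the secret uniformly. To draw from $D$, choose a uniform nonce $r$, a uniform label $y$ and a card $a\sim\mu$, independently. Complete $(y,a)$ to a record $s$ with $Q(s)=0$, and output $x_u$ for $u=(r,s\oplus f(r))$. Its label is $y$.

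Let $u_1,\dots,u_N$ be the training indices. Their nonces are distinct except with probability $o(1)$, and we fix distinct values for them. We force the hypothesis to vanish on points with these nonces, which changes the advantage by at most $N2^{-\ell}$. Then
$$\mathrm{adv}=\sum_vD(x_v)\,y_v\,h(x_v),$$
where $v$ ranges over indices in the support with other nonces. The numbers $D(x_v)\le2^{-\ell}$ and $y_v$ depend on the secret only through $f$.

We need to control the distribution of this sum, and not only its mean. We do so by removing the parts of the secret one at a time, from last to first.

*One removal.* At each stage the learner receives a *training view*, and its hypothesis is applied to a *test view* of $v$. Initially these are the labeled sample and $x_v$. Let $\mathcal O$ consist of the training indices, the learner's coins, and the parts of the secret preceding the one to be removed. Suppose the views have the form $(S,\xi)$ and $(V_v,\xi_v)$, where $\mathcal O$ determines $S$ and every $V_v$. Suppose also that:

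(A) Given $\mathcal O$, the law of $\xi$ depends only on $S$, and the law of $(\xi,\xi_v)$ depends only on $(S,V_v)$.

(B) Given $\mathcal O$ and $\xi$, the variables $\xi_v$ satisfy the inequality of Lemma 8(b).

By (A), a new learner that sees only $S$ can draw $\xi$ itself and run the old learner to get $h$. It outputs
$$h'(V_v)=\mathrm E[h(V_v,\xi_v)],$$
where the expectation is over the law of $\xi_v$ determined by $S$, $\xi$ and $V_v$. We set $h'$ to $0$ on views that cannot arise.

The new advantage is distributed as the conditional expectation of the old one given $(\mathcal O,\xi)$. By (B), the conditional variance is at most $2\sum_vD(x_v)^2\le2^{1-\ell}$. Put $\zeta=2^{-N}/(L+6)$. By Chebyshev's inequality, for every $t$,
$$\Pr[\text{old advantage}\ge t]\le\Pr[\text{new advantage}\ge t-\zeta]+2^{1-\ell}/\zeta^2.\tag{5}$$

*Removing the masks.* Take $\xi$ and $\xi_v$ to be the level 3 shares. By (4), their pairings are determined by the rest of the views. Lemma 8 therefore gives (A) and (B). Level 2 is removed in the same way, using (3).

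Next add to the training view all values $G_i(u_j,u_{j'})$. Add to the test view all values $G_i(u_j,v)$, $G_i(v,u_j)$ and $G_i(v,v)$. These are the pairings at level 1, so Lemma 8 lets us remove the $L$ masks of that level in turn. The fields reserved for $Q$ are zero and may be dropped.

*Removing the noise.* For $i=H(u,u')$, the value $G_i(u,u')$ is $u-u'$ times the message from $x_u$ to $x_{u'}$, and it is zero if $u=u'$. For $i\ne H(u,u')$, the coefficient of $\rho_i(u,u')$ in (2) is nonzero. Over the ordered pairs from any $k$ indices, the values of this second type are therefore independent and uniform.

Take these values as $\xi$ and $\xi_v$. Then (A) holds. So does (B), since given $\xi$ the variables $\xi_v$ are pairwise independent. After this removal, the learner sees only the training indices, their labels, and the messages between distinct training points. The hypothesis sees only $v$ and the messages between $x_v$ and the training points.

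*Removing the pad.* Condition on the training records, the training indices and the coins. Group the terms of the advantage by nonce. The term for a fresh nonce $r$ is a function of $f(r)$, of magnitude at most $2^{-\ell}$. The values $f(r)$ are uniform and pairwise independent, so the variance is at most $2^{-\ell}$. Thus (5) holds once more, with the new advantage equal to the conditional mean
$$\Phi=\mathrm E_{v,a,y}\Big[y\;h\Big(v,\ \big(a_j[H(u_j,v),y]\big)_{j\le N},\ \big(a[H(v,u_j),y_j]\big)_{j\le N}\Big)\Big].\tag{6}$$
Here $(y_j,a_j)$ are the label and card of the $j$th example. The index $v$ and label $y$ are uniform, $a\sim\mu$, and all three are independent.

We have used (5) a total of $L+4$ times. Since $(L+4)\zeta+N2^{-\ell}<2^{-N}$ and $\ell=4N$,
$$\Pr[\mathrm{adv}\ge2^{-N}]\le\Pr[\Phi>0]+o(1).$$

*The sign of $\Phi$.* The pads at the training nonces are independent and uniform, so the training indices are independent of the training records. Fix the indices, the labels and the coins. The cards $a_1,\dots,a_N$ are still independent draws from $\mu$.

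Except with probability $N^2\epsilon$, every message between training points is $\bot$. In that case $h$ equals a hypothesis $h_0$ that does not depend on the cards. Let $\Phi_0(a_1,\dots,a_N)$ be the expression (6) with $h_0$ in place of $h$. It is defined for all tuples of cards.

For fixed $v,a,y$, the integrand in (6) reads one slot of each $a_j$. So $\Phi_0$ is additive in each card when the others are fixed. Substituting $-y$ for $y$ shows that
$$\Phi_0(\bar a_1,\dots,\bar a_N)=-\Phi_0(a_1,\dots,a_N).$$
Reversing the cards one at a time and applying Lemma 7 gives
$$\Pr[\Phi_0>0]\le\Pr[\Phi_0<0]+6N\epsilon.$$
Hence $\Pr[\Phi>0]\le\frac12+3N\epsilon+N^2\epsilon=\frac12+o(1)$. ■

**Proof of Theorem 2:** Apply the construction to the games of Lemma 4, for SAT and for one fixed NEXP-complete language. Choose an integer $a$ so large that $n=N^a$ exceeds $1/\tau$ and the lengths of points and secrets. Pad points and secrets to length $n$ with bits that are ignored, and let $\beta=1/a$.

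By Lemma 11, a game of value $1$ gives an easy class. By Lemma 12 and averaging over the secret, a game of value at most $N^{-22}$ gives a hard class.

For tables, we find a dispersing $H$ by exhaustive search and write out the class. Both steps take time $2^{N^{O(1)}}$, which is quasi-polynomial when $N$ is logarithmic in the formula size. For circuits, we choose $H$ at random by Lemma 9 and output the circuit that computes labels.

It remains to place the problem for circuits in NEXP. Let $m=m_{1/10}$. Call a pair $(c,D)$ *sparse* if $D$ is the empirical distribution of a sequence of $n^3$ points. There are $2^{O(n^4)}$ sparse pairs.

A certificate is a list of $O(n^4)$ deterministic $m$-example learners whose hypotheses take values that are multiples of $1/(4n)$. For each sparse pair, a random member of the list must reach advantage $3/(4n)$ with probability at least $0.8$. A certificate can be written down and checked in exponential time. An easy class has one: round the hypotheses of its learner, sample $O(n^4)$ settings of the coins, and apply Hoeffding's inequality and a union bound.

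Conversely, suppose that a certificate exists, and let $(c,D)$ be arbitrary. Draw $n^3$ points from $D$, and run a random member of the list on their empirical distribution. With probability $1-o(1)$, the $m$ sampled positions are distinct. Given this, the examples are independent draws from $D$, and the other points are independent of the hypothesis. By Hoeffding's inequality, its empirical and true advantages then differ by at most $1/(4n)$ with probability $1-o(1)$. So $w(C,1/(2n),1/3)\le m$, and $C$ is not hard. ■

## 10 Weak Learning in Expectation

Let $\gamma(C,m)$ be the largest *expected* advantage that a learner with $m$ examples can guarantee for all $c\in C$ and all $D$. Given a hypothesis $h$ and one more example $(x,y)$, the hypothesis $y\,h(x)\,h(\cdot)$ has expected advantage $\mathrm{adv}(h)^2$. Hence
$$w(C,\gamma_0,1/2)\le m\quad\text{implies}\quad\gamma(C,m+1)\ge\gamma_0^2/2.\tag{7}$$
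In particular, the separation of Theorem 1 holds for this notion too. Maximizing expected advantage is a convex problem, and its complexity is accordingly lower.

**Theorem 13** *There are constants $m_0$ and $\beta>0$ such that, for classes given by circuits, distinguishing $\gamma(C,m_0)\ge1/n$ from $\gamma(C,n^\beta)\le2^{-n^\beta}$ is PSPACE-complete.*

**Proof:** We first show membership. Restricting to sparse pairs changes $\gamma(C,m_0)$ by $O(n^{-3})$, the probability of a collision among $m_0+1$ sampled positions. What remains is a zero-sum game with $2^{O(n^4)}$ rows, one for each sparse pair. The payoff of a row is linear in the learner's table of predictions and involves only $n^{O(1)}$ of its entries.

Multiplicative weights on the rows, played against best responses, finds the value to within $1/(4n)$ in $O(n^6)$ rounds [16]. An entry of a best response is the sign of a weighted sum over the rows. The weight of a row is determined by $n^{O(1)}$ entries from earlier rounds. Recomputing these recursively takes polynomial space.

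For hardness, let $\Psi$ be a quantified Boolean formula of size $N$. The arithmetization of [28, 29] gives polynomials $P_0,\dots,P_R$ over $\mathrm{GF}(2)$ in $N$ variables. Both $R$ and a bound $\Lambda$ on their total degrees are polynomial. The polynomial $P_0$ has an explicit small formula, $P_R$ is the constant truth value of $\Psi$, and
$$P_i(z)=O_i\big(z_{j_i},\ P_{i-1}(z[j_i\leftarrow0]),\ P_{i-1}(z[j_i\leftarrow1])\big)$$
for explicit coordinates $j_i$ and explicit quadratic polynomials $O_i$.

Work over $\mathbb F=\mathrm{GF}(2^{4N})$, with $k=N+3$. A *claim at stage $i$* is a pair $(z,t)$, and it is *true* if $P_i(z)=t$. For each $1\le i\le R$, a secret specifies

- a curve $z_i(u)\in\mathbb F^N$ of degree below $k$;
- a polynomial $g_i(u,\xi)$ of degree at most $k\Lambda$ in $u$ and at most $\Lambda$ in $\xi$;
- a polynomial $r_i(u)$, equal to $u^{k\Lambda+1}$ plus terms of degree below $k$.

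These define an *input claim* at stage $i$ and an *output claim* at stage $i-1$, respectively
$$\big(z_i(u),\ O_i(z_i(u)_{j_i},g_i(u,0),g_i(u,1))\big)\quad\text{and}\quad\big(z_i(u)[j_i\leftarrow r_i(u)],\ g_i(u,r_i(u))\big).$$
A claim is *identically true* if its equation is an identity of polynomials in $u$. We require that the input claim at stage $R$ have value identically $1$ and that the output claim at stage $0$ be identically true. Both conditions can be checked in polynomial time. A secret violating them defines the all-negative concept.

The secret also specifies a polynomial $f$ of degree below $k$, and the first bit of $f(u)$ gives the label $y_u$. If $y_u=+1$, let $p(u)$ list the input claims at stages $1,\dots,R-1$. Otherwise let it list the output claims at those stages.

Let $\phi(u)$ list $1$ and the bits of a sufficiently large polynomial number of powers of $u$. Then $p(u)$ is linear in $\psi(u)=\phi(u)\otimes\phi(u)$. Add levels 2 and 3 of Section 7 to obtain genuine points $x_u$, to which Lemmas 8 and 10 apply. The positive points are the genuine points with $y_u=+1$.

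Suppose $\Psi$ is true. Take $g_i(u,\xi)=P_{i-1}(z_i(u)[j_i\leftarrow\xi])$ and choose everything else uniformly. Let $D$ be uniform on the genuine points. At any $k$ distinct indices, the listed claims are true claims at independent uniform points, whatever the labels. By Lemma 8(a), the law of the shares depends only on the indices and these claims.

So $k$ examples with distinct indices have uniform labels that are independent of the points. As in Theorem 1, every learner with $N$ examples has $\mathrm E[\mathrm{adv}^2]\le k^22^{-4N}$. Hence $\gamma(C,N)\le2^{-N}$.

Suppose $\Psi$ is false, and fix a secret meeting the requirements. Let $i$ be the least stage whose input claim is not identically true. It exists because stage $R$ qualifies. Then
$$g_i(u,\xi)-P_{i-1}(z_i(u)[j_i\leftarrow\xi])$$
is a nonzero polynomial of degree at most $k\Lambda$ in $u$. It remains nonzero under the substitution $\xi=r_i(u)$, because different powers of $\xi$ give terms of different degrees.

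Thus the output claim at stage $i-1$ is not identically true, which forces $i\ge2$. The input claim at stage $i-1$ is identically true, by the choice of $i$.

Call $u$ *accidental* if some claim that is not identically true is true at $u$. The number of accidental indices is at most some polynomial $\Delta'$. Let $\tau=1/(20(\Delta'+2\Delta))$.

After the balancing step with $\delta=1/2$, the learner takes the first positive example $x_u$. It rejects a string that is incompatible with $x_u$, or that has a false claim at a stage where $x_u$ has a true one. The hypothesis gives sample points their labels, gives other rejected points $-\tau/2$, and gives $0$ elsewhere.

If the sample contains a point of mass at least $\tau$, the advantage is at least $\tau/2$. As in Lemma 11, we may therefore assume that the negative points of mass below $\tau$ have total mass at least $1/10$. Deleting the genuine ones with accidental indices leaves a set $Y$ of mass at least $1/20$.

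If $u$ is not accidental, $x_u$ rejects no positive point and rejects every genuine point of $Y$. Outside $2\Delta$ further indices, it also rejects at least half the remaining mass of $Y$, by Lemma 10. The advantage is then at least $\tau/80$.

The total failure probability is at most $\frac14+5\tau(\Delta'+2\Delta)=\frac12$. Applying (7) and padding to a large polynomial length $n$ gives $\gamma(C,m_{1/2}+1)\ge1/n$. Since PSPACE is closed under complement, the theorem follows. ■

## 11 What May Still Be Characterized

Our lower bounds use distributions that depend on the target concept, as the distribution-free model permits. They do not exclude a characterization for a fixed, known distribution, or for restricted families of classes. They also concern randomized hypotheses, which are essential for learning from a constant number of examples [18].

Two quantitative questions remain. The gap in Theorem 1 is linear in the VC dimension, but the gaps in Theorems 2 and 13 are only polynomial, and we do not know whether they can be made linear. Also, randomness enters the reduction for circuits only through Lemma 9. An explicit dispersing function of that bilinear form would make the NEXP-completeness deterministic.
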